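# Level sets of a distribution function under an integrated error bound: how far the plug-in rate can be improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a distribution function on $\mathbb R_+^d$, $d\ge2$, and let $G$ satisfy $\int_{[0,T]^d}|F-G|^p\le\delta\le T^{d-1}$. For regular $F$ and large enough $T$, Di Bernardino and Laloë (2012) bounded the volume of $\{F\ge c\}\triangle\{G\ge c\}$ in $[0,T]^d$ by a multiple of $\delta^{1/(p+1)}T^{(d-1)p/(p+1)}$. We study the worst case when, near the level $c$, the mixed derivatives of $F$ are comparable to products of regular univariate densities. For coordinatewise monotone $G$, their bound is sharp. If $G$ is a distribution function and $T$ is fixed, the exact order is $\delta^{d/(dp+1)}$, so the exponent improves with the dimension. For power tails we find the exact order jointly in $\delta$ and $T$, with up to $2d-1$ regimes. On a fixed window, two-sided bounds on the slopes of $F$ alone give the exponent $(d-1)/((d-1)p+1)$, which is then optimal.

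*Keywords:* Level sets, multidimensional distribution function, plug-in estimation, lower bounds, mixed differences.

## Introduction

This paper is concerned with the accuracy of the plug-in estimator of the level sets of a $d$-variate distribution function $F$. Given an estimator $F_n$ and a level $c\in(0,1)$, one compares

$$L(c)^T=\{x\in[0,T]^d:F(x)\ge c\}\qquad\text{and}\qquad L_n(c)^T=\{x\in[0,T]^d:F_n(x)\ge c\}.$$

The window $[0,T]^d$ is needed because the level sets are unbounded.

Di Bernardino *et al.* (2013) treated the bivariate case, building on Cuevas *et al.* (2006). In dimension $d$, Di Bernardino and Laloë (2012, Theorem 3.1) start from the assumption

$$\mathbf{A1}:\qquad v_n\int_{[0,T_n]^d}|F-F_n|^p\,d\lambda\xrightarrow{\ \mathbb P\ }0,$$

where $\lambda$ is Lebesgue measure. For regular $F$ they deduce that

$$p_n\,\lambda\big(L(c)^{T_n}\triangle L_n(c)^{T_n}\big)\xrightarrow{\ \mathbb P\ }0\qquad\text{if}\qquad p_n=o\Big(v_n^{\frac1{p+1}}\big/T_n^{\frac{(d-1)p}{p+1}}\Big).\tag{1}$$

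We know of no sharper consequence of **A1** in the literature. The exponent $1/(p+1)$ also appears in the comparison inequalities for plug-in classifiers (Audibert and Tsybakov, 2007). Ohn (2026) shows that its analogue is sharp for an excess-volume loss of density level sets.

Result (1) uses no shape property of $F_n$. Yet estimators that come with integrated error bounds are often distribution functions themselves, as in multivariate interval censoring (Gao and Wellner, 2013). We show that this changes the rate. Under a product-type condition on the derivatives of $F$ (Assumption **P**), the best exponent on a fixed window is $d/(dp+1)$. For $p=2$, the value $1/3$ becomes $2/5,\,3/7,\,4/9,\dots$ in dimensions $2,3,4,\dots$ Monotonicity in each coordinate gives no gain (see Theorem 2.1).

The reason is geometric. To make (1) sharp, one flattens $F$ in a thin layer around $\{F=c\}$. If the layer is oblique to all the axes, a perturbation of height $h$ and width $w$ changes the density by about $h/w^d$. Positivity of the density then forces $w$ to be at least of order $h^{1/d}$. Our upper bounds rest on a one-sided trace inequality which makes this precise without any smoothness of $F_n$. Traces on oblique planes have been studied for spaces of dominating mixed smoothness by Vybíral and Sickel (2007); we do not use their results.

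We also describe what happens when the window grows. Far from the origin the level surface becomes parallel to the axes, and the gain is lost one coordinate at a time. Under **P** with power tails, this gives a necessary and sufficient condition for the rate in (1) to be optimal (see Corollary 4.1).

Our lower bounds concern what can be deduced from **A1**. They are not minimax bounds for a particular sampling model.

Section 1 contains the notation and assumptions. The main theorem is stated in Section 2. Section 3 drops the assumptions on the density, and Section 4 treats growing windows. The proofs are gathered in Section 5.

## 1. Notation and preliminaries

Fix $d\ge2$, $1\le p<\infty$ and $c\in(0,1)$. Let $F$ be the distribution function of a random vector $\mathbf X$ in $\mathbb R_+^d$ whose coordinates have no atoms. Set

$$B_t=\{x\in\mathbb R_+^d:|F(x)-c|\le t\},\qquad B_t^T=B_t\cap[0,T]^d .$$

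We fix $0<r<\min(c,1-c)$ and $T_1$ such that $F(T_1,\dots,T_1)>c+r$.

Let $e_1,\dots,e_d$ be the canonical basis, and write $\partial_S=\prod_{j\in S}\partial_j$ for $S\subset\{1,\dots,d\}$. If $R$ is an axis-parallel box of dimension $k$, then $\Delta_RG$ denotes the mixed difference of $G$ over $R$. This is the alternating sum of $G$ over the $2^k$ vertices, with sign $+$ at the upper vertex.

For $1\le m\le d$, let $\mathcal G_m$ be the class of Borel functions $G:\mathbb R_+^d\to[0,1]$ such that $\Delta_RG\ge0$ for all boxes of dimension $1,\dots,m$. Thus $\mathcal G_1$ consists of the coordinatewise nondecreasing functions, and $\mathcal G_2$ of those which are also supermodular. Every distribution function belongs to $\mathcal G_d$.

Put $D(G,T)=\lambda\big((\{F\ge c\}\triangle\{G\ge c\})\cap[0,T]^d\big)$. In the spirit of Donoho and Liu (1991), we study the modulus

$$\omega_m(\eta,T)=\sup\Big\{\frac{D(G,T)}{T^{d-1}}\;:\;G\in\mathcal G_m,\ \int_{[0,T]^d}|F-G|^p\,d\lambda\le\eta\,T^{d-1}\Big\},\qquad 0<\eta\le1 .$$

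Each result uses one of the following three assumptions, in which $M\ge1$ is a constant.

**R:** $F$ is twice differentiable on $\mathbb R_+^d\setminus\{0\}$. For some $\zeta>0$, on the closed $\zeta$-neighbourhood of $B_r$, its gradient has norm at least $1/M$ and its Hessian has norm at most $M$.

**P:** There are continuous positive probability densities $g_1,\dots,g_d$ on $\mathbb R_+$, with tails $\tau_j(t)=\int_t^\infty g_j$, such that:

1. for each $S\neq\emptyset$, $\partial_SF$ exists and is continuous near $B_r$, and on $B_r$
$$M^{-1}\prod_{j\in S}g_j(x_j)\le\partial_SF(x)\le M\prod_{j\in S}g_j(x_j);$$
2. $g_j(s)\le Mg_j(t)$ whenever $1/2\le\tau_j(s)/\tau_j(t)\le2$.

**O** (for a fixed $T\ge T_1$)**:** for every $j$, we have $t/M\le F(x+te_j)-F(x)\le Mt$ whenever $t\ge0$ and $x,\,x+te_j\in B_r^T$.

Assumption **R** is the regularity condition of Di Bernardino and Laloë (2012). The second part of **P** is a variant of the tail condition of Csörgő and Révész (1978). Assumption **O** says that the level surfaces are oblique to the axes inside the window.

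**Example 1.** Take Pareto margins, $\mathbb P(X_j>t)=(1+t)^{-\alpha_j}$. If the copula has a continuous positive density on $[0,1]^d$, then **P** holds with the marginal densities as $g_j$. For independent coordinates, **R** holds too.

For an Archimedean law $F=\psi(\sum_j\phi_j(x_j))$, one has $\partial_SF=\psi^{(|S|)}(\psi^{-1}(F))\prod_{j\in S}\phi_j'$. Hence **P** also holds for the Clayton copula with positive parameter, with the same $g_j$. It holds for the Gumbel copula with parameter $\theta$, with Pareto densities $g_j$ of index $\theta\alpha_j$.

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $F,c,d,p,r,T_1$ and on the data in the assumptions. They do not depend on $\eta$ or $G$. They depend on the window only when it is said to be fixed.

In this notation, the argument behind (1) gives the following bound. We include its short proof for completeness.

**Lemma 1.1.** *Assume **R** or **P** and let $T\ge T_1$, or assume **O** for a fixed $T$. Then $\lambda(B_t^T)\lesssim t\,T^{d-1}$ for $0<t\le r$, and $\omega_m(\eta,T)\lesssim\eta^{1/(p+1)}$ for every $m$.*

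## 2. Sharp $L_1$ rates

Under **P**, set $s_1(T)=1$. For $2\le k\le d$, let $s_k(T)$ be the $k$-th largest of $\tau_1(T),\dots,\tau_d(T)$. Define

$$\Phi_m(\eta,T)=\min_{1\le k\le m}\ \max\Big\{\eta^{\frac{k}{kp+1}},\ \Big(\frac{\eta}{s_k(T)}\Big)^{\frac1p}\Big\}.$$

The term $k=1$ equals $\eta^{1/(p+1)}$, the bound of Lemma 1.1.

**Theorem 2.1.** *Assume **P** and let $1\le m\le d$. For all $0<\eta\le1$ and $T_1\le T'<T$,*

$$\Big(1-\frac{T'}{T}\Big)^{d-1}\Phi_m(\eta,T')\ \lesssim\ \omega_m(\eta,T)\ \lesssim\ \Phi_m(\eta,T).$$

*The lower bound is achieved by a continuous $G$. When $m=d$, this $G$ is a distribution function which satisfies **P** with $2M$ in place of $M$.*

When $T$ is fixed, the $s_k$ are positive constants. Taking $T'=T_1$ gives the following result.

**Corollary 2.1.** *Assume **P** and fix $T>T_1$. Then $\omega_m(\eta,T)\asymp\eta^{m/(mp+1)}$. In particular, the optimal exponent is $1/(p+1)$ for coordinatewise monotone estimators and $d/(dp+1)$ for distribution functions.*

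**Remark 1.**

1. The improved rate can be reached from any estimator satisfying **A1**. Replace $F_n$ by a distribution function $\widetilde F_n$ which minimizes the $L_p([0,T_n]^d)$ distance to $F_n$ up to $(nv_n)^{-1/p}$. It can be chosen measurably from a countable dense family. Then $\|\widetilde F_n-F\|_p\le2\|F_n-F\|_p+(nv_n)^{-1/p}$, so $\widetilde F_n$ still satisfies **A1**. Monotone rearrangement (Chernozhukov *et al.*, 2009) cannot guarantee the improved rate, since it leaves our examples for $m=1$ unchanged.

2. The lower bound for $m=d$ is not specific to the plug-in method. The input $F_n=G$ is compatible with both $F$ and $G$ as the true law. By the triangle inequality, any set computed from this input has error at least $D(G,T)/2$ for one of them.

The upper bound rests on the next lemma. Let $Q=\prod_{j=1}^kI_j$ be a closed cube of side $w$ in $\mathbb R^k$. An *enlargement* of $Q$ is a box $Q^*=\prod_jI_j^*$, where $I_j^*$ is $I_j$ extended by $w$ on one or both sides, and on both sides for at least one $j$. We write $\lambda_k$ for Lebesgue measure on $\mathbb R^k$.

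**Lemma 2.1.** *Let $U,V$ be bounded Borel functions on an enlargement $Q^*$ of $Q$, with $\Delta_RU\ge0$ and $\Delta_RV\ge0$ for all $k$-dimensional boxes $R\subset Q^*$. Assume that $U(z+te_j)-U(z)\ge t/M$ for every $j$, whenever $t\ge0$ and $z,\,z+te_j\in Q$. Then*

$$\lambda_k\{z\in Q:|U(z)-c|\le|U(z)-V(z)|\}\le2^{2k+1}M\Big(w^{k-1}\Delta_{Q^*}U+\frac1w\int_{Q^*}|U-V|\,d\lambda_k\Big).$$

## 3. $L_1$ rates without a bounded density

Lemma 2.1 involves only the mass of $Q^*$, so most of the gain survives when $F$ has no density. The exponent then depends on the mass that $\mathbf X$ puts near the level surface. This mass is controlled by the law of $F(\mathbf X)$, known as Kendall's distribution (Genest and Rivest, 1993).

**Theorem 3.1.** *Let $\gamma\ge0$ and $\kappa=d-1+\gamma$.*

1. *Fix $T\ge T_1$. Assume **O**, and assume that $\mathbb P(\mathbf X\in B_t^T)\lesssim t^\gamma$ for $0<t\le r$. Then*
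$$\omega_d(\eta,T)\lesssim\eta^{\frac{\kappa}{\kappa p+1}} .$$
2. *For every $\gamma>0$ there is an $F$ which, for each fixed $T\ge T_1$, satisfies these hypotheses and $\omega_d(\eta,T)\asymp\eta^{\kappa/(\kappa p+1)}$. The lower bound is achieved by continuous distribution functions. If $d\ge3$, this $F$ also satisfies **R**.*

**Remark 2.** The mass condition always holds with $\gamma=0$. Thus **O** alone gives the exponent $(d-1)/((d-1)p+1)$, which exceeds $1/(p+1)$ when $d\ge3$. Letting $\gamma\to0$ in part 2 shows that no larger exponent holds under **O**. For $d\ge3$, none holds under **O** and **R** together.

## 4. About the effects of a growing window

We now return to **A1**. Let $v_n\to\infty$ and $T_n\ge2T_1$. For $n$ large, put

$$\eta_n=\frac1{v_nT_n^{d-1}},\qquad R_{n,m}=\frac1{T_n^{d-1}\,\Phi_m(\eta_n,T_n)} .$$

Then $R_{n,1}=v_n^{1/(p+1)}/T_n^{(d-1)p/(p+1)}$ is the rate in (1).

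**Corollary 4.1.** *Assume **P**, with $\tau_j(t/2)\lesssim\tau_j(t)$ for all $j$ and $t$, as is the case for power tails.*

1. *We have $\omega_m(\eta,T)\asymp\Phi_m(\eta,T)$, uniformly in $0<\eta\le1$ and $T\ge2T_1$.*
2. *Let $p_n>0$. The convergence $p_nD(F_n,T_n)\xrightarrow{\mathbb P}0$ holds for every sequence of $\mathcal G_m$-valued estimators satisfying **A1** if and only if $p_n=O(R_{n,m})$. For $m=d$, the same is true with continuous distribution functions in place of $\mathcal G_d$.*
3. *For $m\ge2$, we have $R_{n,m}\asymp R_{n,1}$ if and only if*
$$v_n\,T_n^{d-1}\,s_2(T_n)^{p+1}=O(1).$$

So the second heaviest of the tails $\tau_j$ decides whether the rate in (1) is optimal for distribution functions. The other tails produce further transitions. Writing $s_k=s_k(T)$ and $s_{d+1}=0$, we have

$$\Phi_d(\eta,T)=\begin{cases}\eta^{k/(kp+1)}&\text{if }s_{k+1}^{kp+1}\le\eta\le s_k^{kp+1},\quad 1\le k\le d,\\[2pt](\eta/s_k)^{1/p}&\text{if }s_k^{kp+1}\le\eta\le s_k^{(k-1)p+1},\quad 2\le k\le d.\end{cases}$$

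**Example 2 (Independent Pareto coordinates).** Let $d=3$, $p=2$, $\alpha_1=\alpha_2=\alpha_3=4$ and $T_n=2T_1v_n^\beta$. The optimal rate for distribution functions is $R_{n,3}\asymp v_n^{e(\beta)}$, where

$$e(\beta)=\begin{cases}(3-8\beta)/7&\text{if }0\le\beta\le1/26,\\(1-6\beta)/2&\text{if }1/26\le\beta\le1/10,\\(1-4\beta)/3&\text{if }\beta\ge1/10.\end{cases}$$

Result (1) gives $(1-4\beta)/3$ for every $\beta$.

The last regime does not need **P**. It occurs for every $F$ satisfying **R**, once the marginal tails are small compared with the error.

**Proposition 4.1.** *Assume **R**. There is $T_2$ such that $\omega_d(\eta,T)\asymp\eta^{1/(p+1)}$ whenever $T\ge T_2$ and*

$$\sum_{j=2}^d\mathbb P(X_j>T/2)\le\eta^{\frac1{p+1}}\le\frac r3 .$$

*The lower bound is achieved by continuous distribution functions.*

In particular, under **R**, the exponent $1/(p+1)$ is optimal on a large fixed window when $\mathbf X$ is bounded.

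## Conclusion

Under **P**, the rate of Di Bernardino and Laloë (2012) is the exact worst case for monotone estimators. On a fixed window, each further order of monotonicity improves it, up to the exponent $d/(dp+1)$ for distribution functions. On growing windows the order is determined for power tails. For lighter tails the two sides of Theorem 2.1 need not match. With exponential tails, the choice $T'=T-1$ leaves a gap of at most a factor of order $T^{d-1}$, which we have not closed.

## 5. Proofs

### Proof of Lemma 1.1

Under **R**, we have $\sum_j\partial_jF\ge\|\nabla F\|\gtrsim1$ on $B_r$. Under **P** the sum is also bounded below, because every point of $B_r$ has a coordinate smaller than $T_1$.

By monotonicity, the integral of $\partial_jF$ over the intersection of $B_t$ with a line parallel to $e_j$ is at most $2t$. Hence

$$\lambda(B_t^T)\lesssim\sum_j\int_{B_t^T}\partial_jF\,d\lambda\le2d\,t\,T^{d-1}.$$

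Under **O**, each such line meets $B_t^T$ in a set of length at most $2Mt$, which gives the same bound.

Next,

$$\{F\ge c\}\triangle\{G\ge c\}\subset\{|F-c|\le|F-G|\}.\tag{2}$$

If $G$ is admissible in the definition of $\omega_m$, Markov's inequality gives $D(G,T)\le\lambda(B_t^T)+\eta t^{-p}T^{d-1}$. Take $t=r\eta^{1/(p+1)}$. $\square$

### Proof of Lemma 2.1

Let $u=V-U$ and $z\in Q$. Consider signs $\sigma\in\{-1,1\}^k$ such that $I_j+\sigma_j[0,w]\subset I_j^*$ for all $j$. One interval is extended on both sides, so both values of $\prod_j\sigma_j$ are available.

For $t\in[0,w]^k$, let $R\subset Q^*$ be the box with vertices $z^S=z+\sum_{j\in S}\sigma_jt_je_j$, where $S\subset\{1,\dots,k\}$. Mixed differences are additive, and those of $U$ and $V$ are nonnegative. Therefore

$$\Big(\prod_j\sigma_j\Big)\sum_S(-1)^{k-|S|}u(z^S)=\Delta_RV-\Delta_RU\ge-\Delta_{Q^*}U .$$

Choose $\sigma$ so that the term $S=\emptyset$ on the left equals $-|u(z)|$. This gives

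$$|u(z)|\le\Delta_{Q^*}U+\sum_{S\ne\emptyset}|u(z^S)|.$$

Averaging over $t$, we obtain $|u(z)|\le\sum_SA_S(z)$, where $A_\emptyset=\Delta_{Q^*}U$ and

$$A_S(z)=w^{-|S|}\int_{\prod_{j\in S}I_j^*}|u(v_S,z_{S^c})|\,dv_S\qquad(S\ne\emptyset).$$

The set to be measured is thus contained in the union of the $2^k$ sets $N_S=\{z\in Q:|U(z)-c|\le2^kA_S(z)\}$.

Each $A_S$ is constant along at least one coordinate direction. By the lower bound on the slopes of $U$, a line in that direction meets $N_S$ in a set of length at most $2^{k+1}MA_S$. Hence

$$\lambda_k(N_S)\le\frac{2^{k+1}M}{w}\int_QA_S\,d\lambda_k .$$

Finally, $\int_QA_\emptyset=w^k\Delta_{Q^*}U$, and $\int_QA_S\le\int_{Q^*}|u|$ for $S\neq\emptyset$. Summing over $S$ completes the proof. $\square$

### Proof of Theorem 2.1

*Change of variables.* Put $y_j=1-\tau_j(x_j)\in[0,1)$ and $H(y)=F(x)$. The window becomes $W=\prod_j[0,b_j]$, with $b_j=1-\tau_j(T)$. Lebesgue measure becomes $J(y)\,dy$, where $J(y)=\prod_j1/g_j(x_j)$. Mixed differences are unchanged, and

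$$M^{-1}\le\partial_SH\le M\quad\text{on }\{|H-c|\le r\},\qquad S\ne\emptyset.\tag{3}$$

The truncation of $H$ to $[c-r,c+r]$ is therefore $M$-Lipschitz in each variable. Consequently,

$$|H(y')-c|\le|H(y)-c|+dM\|y-y'\|_\infty\quad\text{whenever the right-hand side is less than }r.\tag{4}$$

Set $\rho=r/(4dM)$ and $C_1=1+2dM$.

*Upper bound.* The term $k=1$ is given by Lemma 1.1. Let $2\le k\le m$, and let $G$ be admissible in the definition of $\omega_m(\eta,T)$. We prove that

$$D(G,T)\lesssim T^{d-1}\big(w^k+(\eta/w)^{1/p}\big)\qquad\text{for }0<w\le\rho\,s_k(T)/5.\tag{5}$$

The choice $w=(\rho/5)\min\{s_k(T),\eta^{1/(kp+1)}\}$ then gives the $k$-th term of $\Phi_m$.

If $\eta>w^{p+1}$, then $\eta^{1/(p+1)}\le(\eta/w)^{1/p}$, and (5) follows from Lemma 1.1. So assume $\eta\le w^{p+1}$. By (2), the part of the symmetric difference outside $B_w$ has volume at most

$$\eta w^{-p}T^{d-1}\le(\eta/w)^{1/p}T^{d-1}.$$

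Write $\widetilde G(y)=G(x)$. It remains to bound $\int_NJ$, where

$$N=\{y\in W:|H(y)-c|\le\min(w,|H(y)-\widetilde G(y)|)\}.$$

The function $H$ vanishes on the coordinate hyperplanes, and $H(b)>c+r$. By (4), each $y\in N$ therefore satisfies $y_j\ge\rho$ for all $j$, and $y_i\le b_i-\rho$ for some $i$. It suffices to treat $N_i=\{y\in N:y_i\le b_i-\rho\}$ for each $i$.

Choose a set $K$ of $k$ indices, containing $i$, such that $\tau_j(T)\ge s_k(T)$ for $j\in K\setminus\{i\}$. Freeze the coordinates outside $K$ and work in the resulting $k$-dimensional section.

Tile the orthant $\{z\le b_K\}$ by a grid of closed cubes of side $w$, and keep the cubes $Q$ which meet $N_i$. Form $Q^*$ by extending $Q$ by $w$ downwards in every coordinate, and also upwards in coordinate $i$. Every point of $Q^*$ is within $2w$ of $N_i$ in the supremum norm. Since $5w\le\rho$, we get the following.

* The box $Q^*$ lies in the section of $W$.
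* By (4), $|H-c|\le C_1w<r$ on $Q^*$. So (3) holds there, and $\Delta_{Q^*}H\le M\lambda_k(Q^*)$.
* On $Q^*$ we have $1-z_j\ge3w$ for every $j\in K$. Indeed $1-z_i\ge\rho-2w$, while $1-z_j\ge s_k(T)$ for $j\neq i$. Hence each $1-z_j$ varies by a factor of at most $2$ on $Q^*$. By **P**, $J$ varies by a factor of at most $M^k$.

Lemma 2.1, applied to the sections of $H$ and $\widetilde G$, now gives

$$\int_{Q\cap N_i}J\,d\lambda_k\lesssim\frac1w\int_{Q^*}\big(w^k+|H-\widetilde G|\big)J\,d\lambda_k .$$

Almost every point belongs to at most $3^k$ of the boxes $Q^*$. We sum over the cubes, integrate over the frozen coordinates and return to the variable $x$:

$$\int_{N_i}J\,d\lambda\lesssim\frac1w\int_{B^T_{C_1w}}\big(w^k+|F-G|\big)\,d\lambda .$$

By Lemma 1.1, $\lambda(B^T_{C_1w})\lesssim wT^{d-1}$. By Hölder's inequality, the integral of $|F-G|$ over this set is $\lesssim w^{1-1/p}\eta^{1/p}T^{d-1}$. This proves (5).

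*Lower bound: choice of scales.* We have $\eta^{1/p}\le\Phi_m\le1$, and $\omega_m$ is nondecreasing in $\eta$. So we may assume that $\eta$ is smaller than a fixed constant.

Relabel the coordinates so that $\tau_1(T')\ge\dots\ge\tau_d(T')$. Write $s_j=s_j(T')$ and $\Phi=\Phi_m(\eta,T')$, and set

$$w=\frac\eta{\Phi^p}=\max_{1\le j\le m}\min\{\eta^{1/(jp+1)},s_j\}.$$

Since $w\le\eta^{1/(mp+1)}$, we may assume that $2w\le\rho$ and that $2w\le\tau_j(T_1)-\tau_j(T_1+1)$ for all $j$.

Let $\ell$ be the largest index with $s_\ell>w$, and let $k=\min(\ell,m)$. We have $w\ge\min\{\eta^{1/(kp+1)},s_k\}$ and $s_k>w$. It follows that $\eta\le w^{kp+1}$, that is, $\Phi\le w^k$.

Put $h=\varepsilon\Phi\le\varepsilon w^k$, where $\varepsilon\in(0,1)$ is a small constant. Define

$$A=\{x\in[0,T_1]\times[T',T]^{d-1}:c-h\le F(x)<c\}.$$

For fixed $x_2,\dots,x_d\ge T'$, the function $F$ increases from $0$ to more than $c+r$ as $x_1$ runs through $[0,T_1]$. Inside $B_r$ its slope is at most $M\max_{[0,T_1]}g_1$. Hence

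$$\lambda(A)\gtrsim h\,(T-T')^{d-1}.\tag{6}$$

Let $\widetilde A$ be the image of $A$ in the variable $y$. On $\widetilde A$ we have $y_j\ge1-s_j\ge1-w$ for $j>\ell$.

*Lower bound: construction.* Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{n\in\mathbb Z}\chi(\cdot-n)=1$. Let $\xi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1-\rho]$ and to $1$ on $[1-\rho/2,\infty)$. Let $Z$ be the finite set of $z\in w\mathbb Z^\ell$ such that $\max_{j\le\ell}|z_j-y_j|\le w$ for some $y\in\widetilde A$. Define

$$u(y)=h\sum_{z\in Z}\ \prod_{j\le\ell}\chi\Big(\frac{y_j-z_j}w\Big)\prod_{j>\ell}\xi(y_j),\qquad G(x)=F(x)+u(y).$$

Then $0\le u\le h$, and $u=h$ on $\widetilde A$. Thus $F<c\le G$ on $A$, and $D(G,T)\ge\lambda(A)$. In view of (6), it remains to show that $G$ is admissible.

*Lower bound: $G$ belongs to $\mathcal G_m$.* Let $y$ be in the support of $u$. There is $y'\in\widetilde A$ with

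$$|y_j-y_j'|\le2w\quad(j\le\ell),\qquad|y_j-y_j'|\le\rho\quad(j>\ell).\tag{7}$$

Since $h\le w\le r/4$, (4) gives $|H(y)-c|\le h+r/4\le r/2$. So $G=F$ outside $B_{r/2}$. It follows that $G$ takes values in $[0,1]$ and that $\{|G-c|\le r\}=B_r$.

For $1\le|S|\le m$,

$$|\partial_Su|\lesssim h\,w^{-\min(|S|,\ell)}\le h\,w^{-k}\le\varepsilon .$$

For $\varepsilon$ small, (3) then gives $1/(2M)\le\partial_S(H+u)\le2M$ on $\{|H-c|\le r\}$.

Any box can be divided into finitely many boxes, each contained in $\{|H-c|<r\}$ or in $\{|H-c|>r/2\}$. If its dimension is at most $m$, the mixed difference of $H+u$ is nonnegative on each piece. Hence $G\in\mathcal G_m$.

The function $G$ is continuous. It agrees with $F$ on the coordinate hyperplanes and on $[T_1,\infty)^d$. When $m=d$ it is therefore a distribution function, and it satisfies **P** with constant $2M$.

*Lower bound: the integrated error.* Take $y$ and $y'$ as in (7). For $j>\ell$, both $b_j$ and $y'_j$ lie in $[1-w,1)$. So the point $(y_1,\dots,y_\ell,b_{\ell+1},\dots,b_d)$ is within $2w$ of $y'$, and (4) gives

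$$|H(y_1,\dots,y_\ell,b_{\ell+1},\dots,b_d)-c|\le C_1w<r.$$

For fixed $y_2,\dots,y_d$, this and (3) confine $y_1$ to an interval of length at most $2MC_1w$. Moreover, $y_1\le y_1'+2w$ forces $x_1\le T_1+1$, and $g_1$ is bounded below on $[0,T_1+1]$. So $x_1$ is confined to a set of length $\lesssim w$. Therefore

$$\int_{[0,T]^d}|F-G|^p\,d\lambda\lesssim h^pw\,T^{d-1}=\varepsilon^p\eta\,T^{d-1}.$$

For $\varepsilon$ small enough, $G$ is admissible. $\square$

### Proof of Theorem 3.1

*Proof of 1.* We repeat the proof of (5) with $y=x$, $H=F$, $b=(T,\dots,T)$, $J=1$, $k=d$ and $0<w\le\rho/5$. Assumption **O** gives (4) inside the window, as well as the slope condition of Lemma 2.1. No tail condition is needed, since $J$ is constant.

The only change is in the mass term. We have $\Delta_{Q^*}F=\mathbb P(\mathbf X\in Q^*)$, and the faces of the cubes carry no mass. Hence

$$\sum_Q\Delta_{Q^*}F\le3^d\,\mathbb P(\mathbf X\in B^T_{C_1w})\lesssim w^\gamma .$$

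We obtain $D(G,T)\lesssim w^{d-1+\gamma}+(\eta/w)^{1/p}$. Take $w=(\rho/5)\eta^{1/(\kappa p+1)}$.

*Proof of 2.* We use an Archimedean law with a $d$-monotone generator (see McNeil and Nešlehová, 2009). For $t\in\mathbb R$, let

$$\psi(t)=\frac c{\Gamma(\kappa)}\int_t^\infty(s-t)^{d-1}e^{-s}|s|^{\gamma-1}\,ds .$$

Then $\psi(0)=c$, the function $\psi$ is of class $C^{d-1}$, and $\psi'<0$. The derivative $\psi^{(d-1)}$ is locally absolutely continuous, and $(-1)^d\psi^{(d)}(s)$ is a positive multiple of $e^{-s}|s|^{\gamma-1}$.

As $\psi$ decreases from $+\infty$ to $0$, there is $\theta>0$ with $\psi(-\theta)=1$. Set

$$\Sigma(x)=\sum_{j=1}^d\frac1{x_j}-\theta,\qquad F=\psi\circ\Sigma,$$

with $F=0$ on the coordinate hyperplanes. This is a continuous distribution function, with density $|\psi^{(d)}(\Sigma(x))|\prod_jx_j^{-2}$.

We check the hypotheses. The function $\psi$ and its derivatives decay exponentially at $+\infty$, and $1/x_j\le\Sigma+\theta$. So $F$ is Lipschitz. If $d\ge3$, it is of class $C^2$ on $\mathbb R_+^d$ with bounded Hessian.

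On $B_{r'}$, for any $r'<\min(c,1-c)$, the sum $\sum_j1/x_j$ stays in a compact subset of $(0,\infty)$. Since $\partial_jF=|\psi'(\Sigma)|x_j^{-2}$, Assumption **O** holds on each fixed window, and **R** holds when $d\ge3$.

For $t\le r$, we have $B_t\subset\{|\Sigma|\le Ct\}$ for a constant $C$. Integrating in the variables $1/x_j$ gives

$$\mathbb P(\mathbf X\in B_t)\le\int_{|s|\le Ct}|\psi^{(d)}(s)|\,\frac{(s+\theta)_+^{d-1}}{(d-1)!}\,ds\lesssim t^\gamma .$$

For the lower bound, we may again assume that $\eta$ is small. Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put

$$w=\eta^{1/(\kappa p+1)},\qquad h=\varepsilon w^\kappa,\qquad\widetilde\psi=\psi+h\,\beta(\cdot/w),\qquad G=\widetilde\psi\circ\Sigma .$$

The $d$-th derivative of $\widetilde\psi-\psi$ is supported in $\{w\le|s|\le2w\}$, and its size is $\lesssim hw^{-d}=\varepsilon w^{\gamma-1}$. On that set $|\psi^{(d)}|\asymp w^{\gamma-1}$. So $(-1)^d\widetilde\psi^{(d)}\ge0$ for $\varepsilon$ small. Since $\widetilde\psi=\psi$ near $-\theta$ and near $+\infty$, the function $G$ is a continuous distribution function.

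On the support of $G-F$ we have $|F-c|\lesssim w$. By Lemma 1.1, $\int_{[0,T]^d}|F-G|^p\lesssim h^pw=\varepsilon^p\eta$. So $G$ is admissible for $\varepsilon$ small.

If $c-h\le F(x)<c$, then $|\Sigma(x)|\le Ch\le w$, because $\kappa\ge1$ and $\varepsilon$ is small. Hence $G(x)=F(x)+h\ge c$. These points fill a volume $\gtrsim h$ of the window. Indeed, $F$ is Lipschitz, and $x_1\mapsto F(x)$ crosses $[c-h,c]$ within $[0,T]$ whenever $x_2,\dots,x_d$ are close to $T$. Thus $D(G,T)\gtrsim\eta^{\kappa/(\kappa p+1)}$. $\square$

### Proof of Corollary 4.1

*Proof of 1.* The tail condition gives $s_k(T/2)\asymp s_k(T)$. Apply Theorem 2.1 with $T'=T/2$.

*Proof of 2.* All the exponents of $\eta$ in $\Phi_m$ lie between $1/(p+1)$ and $1/p$. So, for $0<t\le1$,

$$t^{1/p}\,\Phi_m(\eta,T)\le\Phi_m(t\eta,T)\le t^{1/(p+1)}\,\Phi_m(\eta,T).$$

Fix $t$. Under **A1**, with probability tending to one, the integrated error is at most $t/v_n=t\eta_nT_n^{d-1}$. On this event, $R_{n,m}D(F_n,T_n)\lesssim t^{1/(p+1)}$. As $t$ is arbitrary, the condition $p_n=O(R_{n,m})$ is sufficient.

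Conversely, suppose that $p_n/R_{n,m}\to\infty$ along a subsequence. Along it, put $t_n=(R_{n,m}/p_n)^p\to0$, and let $F_n$ be the function $G$ of Theorem 2.1 for $\eta=t_n\eta_n$, $T=T_n$ and $T'=T_n/2$. Let $F_n=F$ for the other $n$. Then **A1** holds, while $p_nD(F_n,T_n)\gtrsim1$ along the subsequence.

*Proof of 3.* Since $\eta_n\to0$, we have $\eta_n^{k/(kp+1)}=o(\eta_n^{1/(p+1)})$ for $k\ge2$. Hence $\Phi_m(\eta_n,T_n)\asymp\eta_n^{1/(p+1)}$ if and only if $s_k(T_n)\lesssim\eta_n^{1/(p+1)}$ for all $2\le k\le m$. As $s_k\le s_2$, this is the stated condition. $\square$

### Proof of Proposition 4.1

The upper bound is Lemma 1.1. For $x\in B_r$ and $0<t\le\zeta$, Taylor's formula gives

$$0\le\partial_jF(x)\le\frac{\mathbb P(X_j>x_j)}t+\frac{Mt}2 .$$

So $\partial_jF$ is bounded on $B_r$, and it tends to $0$ uniformly there as $x_j\to\infty$. Since $\sum_j\partial_jF\ge1/M$, there is $T_2\ge2T_1$ such that $\partial_1F\asymp1$ on $B_r\cap\{x_2,\dots,x_d\ge T_2/2\}$.

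Let $w=\eta^{1/(p+1)}$ and $\varphi(t)=F(t,T,\dots,T)$. Let $t_0<t_1<t_2<t_3$ be the points of $[0,T_1]$ at which $\varphi$ equals $c-2w$, $c-w$, $c+w$ and $c+3w$. Then $t_3-t_0\lesssim w$. By the tail hypothesis, the event

$$E=\{t_2<X_1\le t_3,\ X_2,\dots,X_d\le T/2\}$$

has probability between $w$ and $2w$.

On $E$, with probability $\varepsilon$ and independently of $\mathbf X$, replace $X_1$ by an independent uniform variable on $[t_0,t_1]$. Let $G$ be the distribution function of the resulting vector. It is continuous, and $0\le G-F\le2\varepsilon w$. Moreover $G=F$ unless $t_0\le x_1\le t_3$. The integrated error is therefore $\lesssim\varepsilon^p\eta T^{d-1}$, and $G$ is admissible for $\varepsilon$ small.

Let $x_2,\dots,x_d\in[T/2,T]$. Then $\varphi(x_1)-w\le F(x)\le\varphi(x_1)$. If $c-\varepsilon w\le F(x)<c$, it follows that $t_1\le x_1\le t_2$, and so $G(x)=F(x)+\varepsilon\,\mathbb P(E)\ge c$. As $\partial_1F$ is bounded on $B_r$, these points fill a volume $\gtrsim\varepsilon w\,T^{d-1}$. $\square$

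## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 608–633.

Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* 96, 559–575.

Csörgő, M. and Révész, P. (1978). Strong approximations of the quantile process. *Ann. Statist.* 6, 882–894.

Cuevas, A., González-Manteiga, W. and Rodríguez-Casal, A. (2006). Plug-in estimation of general level sets. *Aust. N. Z. J. Stat.* 48, 7–19.

Di Bernardino, E. and Laloë, T. (2012). Estimating level sets of a distribution function using a plug-in method: a multidimensional extension. arXiv:1202.2035.

Di Bernardino, E., Laloë, T., Maume-Deschamps, V. and Prieur, C. (2013). Plug-in estimation of level sets in a non-compact setting with applications in multivariate risk theory. *ESAIM Probab. Stat.* 17, 236–256.

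Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

Gao, F. and Wellner, J. A. (2013). Global rates of convergence of the MLE for multivariate interval censoring. *Electron. J. Stat.* 7, 364–380.

Genest, C. and Rivest, L.-P. (1993). Statistical inference procedures for bivariate Archimedean copulas. *J. Amer. Statist. Assoc.* 88, 1034–1043.

McNeil, A. J. and Nešlehová, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. *Ann. Statist.* 37, 3059–3097.

Ohn, I. (2026). Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909.

Vybíral, J. and Sickel, W. (2007). Traces of functions with a dominating mixed derivative in $\mathbb R^3$. *Czechoslovak Math. J.* 57, 1239–1273.
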